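\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Error Bound for One-Shot Averaging\\
in Statistical Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Duchi and Wainwright that the
average of $m$ empirical risk minimizers, each computed from $n$ samples, has
mean-squared error $\order((mn)^{-1}+n^{-2})$. The proof has two ingredients: a
one-variable convexity argument started at the linearized estimator, and the
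expansion of one fourth moment. It needs no preliminary consistency result, no
recursive Taylor expansion, and no vector or matrix Rosenthal inequality. We
recover the problem-dependent factors of the original bound, with explicit
constants and under fourth rather than eighth moments. In addition, we remove
the factor $\log d$ from the second-order term.
\end{abstract}

\section{Introduction}

When a data set is spread over $m$ machines with $n$ samples each, a cheap way
to fit a model is to solve the $m$ local problems and average their solutions.
Averaging divides the variance by $m$ but leaves the bias unchanged, so its
success depends on how close each local solution is to an unbiased statistic.
The main theorem of \citet[Theorem~1]{ZDW13} shows that, for smooth convex
losses, the mean-squared error is $\order((mn)^{-1}+n^{-2})$, and it identifies
the factors in front of both terms. One round of communication therefore
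attains the centralized rate as long as $m\le n$.

The original proof works outward from the population minimizer. It localizes the
empirical minimizer, bounds the higher moments of its error and of the Hessian
at an intermediate point, and then substitutes a Taylor expansion into itself to
isolate the bias. Along the way it calls on Rosenthal inequalities for Banach
spaces and for matrices. \citet{HH15} rederive the rate along similar lines,
again under eighth moments, and the recent work of \citet{TJS26} takes both its
moment assumptions and its general bias bound from the original argument.
\citet{RN16} obtain exact asymptotic expansions under further smoothness. We
know of no substantially shorter proof of the finite-sample bound.

Our starting point comes from the theory of $M$-estimation. \citet{HP93}
showed that a separate consistency argument can be avoided by comparing the
minimizer of a convex criterion directly with the minimizer of a quadratic
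approximation. \citet{Kuc18} gives deterministic inequalities of a related kind.
His Theorem~2.1 bounds the distance from an arbitrary point to a root by the
residual at that point, and his inequality~(11) bounds the linearization error
through the operator norm of the Hessian fluctuation. Our
Lemma~\ref{lem:linear} belongs to this family.

This paper makes two contributions. The first is a short and self-contained
proof of the averaging theorem. Strong convexity bounds the distance from any
point to the minimizer by the gradient at that point
\citep[Chapter~9]{BV04}. \citet{ZDW13} use this fact at the population
minimizer; we use it at the \emph{linearized estimator}. There the first-order
part of the gradient cancels, and what remains is bounded by products of two
centered sample means, whose second moments can be found by counting indices.
The second contribution is a by-product: the resulting bound needs only fourth
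moments, and its $n^{-2}$ term has no explicit dependence on the dimension.
Section~\ref{sec:results} states the results. The complete proof is
Appendix~\ref{app:main}, together with the two lemmas proved in
Appendices~\ref{app:linear} and~\ref{app:moment}.

\section{Background and problem set-up}

We work in the framework of \citet{ZDW13} and keep their notation where possible.

\subsection{Empirical risk minimization}

Let $X$ be a random sample, and for each value $x$ let $f(\cdot\,;x)$ be a
real-valued convex loss on a set $\Theta\subset\R^d$. The population risk
$F_0(\theta):=\E[f(\theta;X)]$ is assumed to be finite, with a unique minimizer
$\theta^*$ over $\Theta$.

\begin{assumption}[Parameters]\label{as:param}
The set $\Theta$ is convex and compact, and $\theta^*$ lies in its interior.
We write $R:=\max_{\theta\in\Theta}\norm{\theta-\theta^*}$.
\end{assumption}

\begin{assumption}[Local strong convexity]\label{as:convex}
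The function $F_0$ is twice differentiable, and
$\Sigma:=\nabla^2F_0(\theta^*)\succeq\lambda I$ for some $\lambda>0$.
\end{assumption}

\subsection{The averaging method}

Each of $m$ machines holds $n$ copies of $X$, and all $mn$ copies are
independent. Machine $i$ forms the mean $F_i$ of its $n$ losses and returns a
measurably chosen minimizer $\theta_i$ of $F_i$ over $\Theta$. The final
estimate is
\[
  \bar\theta:=\frac1m\sum_{i=1}^m\theta_i .
\]

\paragraph{Notation:}
The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the
operator norm of a matrix, while $\norm{\cdot}_F$ is the Frobenius norm. The
constants hidden by $\order(\cdot)$ do not depend on $m$ or $n$.

\section{Theoretical results}\label{sec:results}

We first state the smoothness condition, and then give the error bound and
compare it with the original one.

\subsection{Smoothness conditions}

Fix a closed ball $U\subseteq\Theta$ with center $\theta^*$ and radius $\rho>0$,
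and an exponent $k\ge4$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each loss $f(\cdot\,;x)$ is twice differentiable on $U$, with
\[
  \norm{\nabla^2f(\theta;x)-\nabla^2f(\theta';x)}\le L(x)\norm{\theta-\theta'}
  \quad\text{for }\theta,\theta'\in U .
\]
Moreover, for some finite constants $G$, $H$ and $L$,
\begin{align*}
  \E\norm{\nabla f(\theta^*;X)}^k&\le G^k, &
  \E\norm{\nabla^2f(\theta^*;X)-\Sigma}^k&\le H^k,\\
  \E[L(X)^k]&\le L^k, &
  \E|L(X)-\E L(X)|^k&\le L^k .
\end{align*}
\end{assumption}

\citet{ZDW13} take $k=8$ and impose the gradient and Hessian moment bounds
throughout $U$. By Jensen's inequality, their hypothesis implies
Assumption~\ref{as:smooth} with $k=4$ and the same constants.

\subsection{Bounds for simple averaging}

Define
\[
  \sigma^2:=\E\norm{\Sigma^{-1}\nabla f(\theta^*;X)}^2
  \qquad\text{and}\qquad
  \delta:=\min\Big\{\rho,\frac{\lambda}{8L}\Big\},
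\]
where $\delta=\rho$ if $L=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:param}--\ref{as:smooth} hold with $k=4$. Then for all
$m,n\ge1$,
\begin{equation}\label{eq:main}
\begin{split}
  \E\norm{\bar\theta-\theta^*}^2
  \le{}&\frac{2\sigma^2}{mn}
  +\frac{96\,\sigma^2}{\lambda^2n^2}\big(H^2+L^2\sigma^2\big)\\
  &+\frac{32\,G^2}{\lambda^4n^3}\Big(H^2+\frac{L^2G^2}{\lambda^2}\Big)
  +16R^2\Big(\frac{\tau}{m}+\tau^2\Big),
\end{split}
\end{equation}
where the number $\tau\ge0$, defined in~\eqref{eq:WT}, satisfies
\begin{equation}\label{eq:tau}
  \tau\le\frac{4}{n^2}
  \Big(\frac{16\,G^4}{\lambda^4\delta^4}+\frac{256\,d^2H^4}{\lambda^4}+1\Big).
\end{equation}
\end{theorem}

The second line of~\eqref{eq:main} is $\order(m^{-1}n^{-2})+\order(n^{-3})$,
and $\sigma^2\le G^2/\lambda^2$. This gives the following form of the bound.

\begin{corollary}\label{cor:zdw}
Under the hypotheses of Theorem~\ref{thm:main},
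\begin{equation}\label{eq:zdw}
  \E\norm{\bar\theta-\theta^*}^2\le\frac{2\sigma^2}{mn}
  +\frac{96}{\lambda^2n^2}\Big(H^2+\frac{L^2G^2}{\lambda^2}\Big)\sigma^2
  +\order(m^{-1}n^{-2})+\order(n^{-3}).
\end{equation}
\end{corollary}

Theorem~1 of \citet{ZDW13} is inequality~\eqref{eq:zdw} under eighth moments,
with an unspecified numerical constant in place of $96$ and with $H^2\log d$ in
place of $H^2$. It thus follows from Corollary~\ref{cor:zdw} for every $d\ge2$.
It also follows for $d=1$ once $\log d$ is read as $\log(2d)$, as in the moment
lemma on which their proof rests. The next example shows that such a reading is
necessary, and that the $H^2$ term in~\eqref{eq:zdw} is sharp up to its
numerical constant.

\begin{example}[Necessity of the $H^2$ term]
Let $X$ be uniform on $\{-1,1\}$, and let
$f(\theta;x)=\frac12(1+\frac x2)\theta^2-x\theta$ on $\Theta=[-2,2]$. Then
$\theta^*=0$, $\lambda=\sigma=1$, $H=\frac12$ and $L=0$. If $S$ is the sample
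mean on the first machine, then $\theta_1=S/(1+S/2)$. Since $S$ and $-S$ have
the same law,
\[
  \E\theta_1=-\E\Big[\frac{S^2/2}{1-S^2/4}\Big]\le-\frac1{2n}.
\]
Hence $\E[\bar\theta^2]\ge(\E\theta_1)^2\ge H^2\sigma^2/(\lambda^2n^2)$ for
every $m$.
\end{example}

The dimension appears in Theorem~\ref{thm:main} only through the
bound~\eqref{eq:tau}, and so only inside the $\order(\cdot)$ terms
of~\eqref{eq:zdw}. The original statement leaves those constants unspecified,
although its proof makes them polylogarithmic in $d$. That feature can be kept
by estimating the single number $\tau$ with a standard matrix inequality.

\begin{proposition}\label{prop:log}
If Assumptions~\ref{as:param}--\ref{as:smooth} hold with exponent $k\ge4$, then
\[
  \tau\le C_k\Big(\frac{\log(2d)}{n}\Big)^{k/2}
  \Big(\frac{G^k}{\lambda^k\delta^k}+\frac{H^k}{\lambda^k}+1\Big),
\]
where $C_k$ depends only on $k$.
\end{proposition}

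This refinement is proved in Appendix~\ref{app:log} and is not used for
Theorem~\ref{thm:main} or Corollary~\ref{cor:zdw}. With the original exponent
$k=8$ it gives $\tau=\order(n^{-4})$, so the term $\order(m^{-1}n^{-2})$ can
then be dropped from~\eqref{eq:zdw}.

\section{Discussion}

Two features account for the brevity of the argument. First, the empirical
minimizer is eliminated before any expectation is taken, so every moment we
need is a moment of explicit sample means. Second, in the $n^{-2}$ term the
Hessian fluctuation appears only through its action on one vector. Bounding
that product directly, instead of splitting off an operator norm, removes both
the matrix concentration and the logarithm. We have treated only simple
averaging; the separate results of \citet{ZDW13} on subsampling and on
stochastic gradient descent are not addressed here.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

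Translate $\Theta$ so that $\theta^*=0$, and put
\[
  b(x):=-\Sigma^{-1}\nabla f(0;x)
  \qquad\text{and}\qquad
  A(x):=\nabla^2f(0;x)-\Sigma .
\]
The Lipschitz condition bounds the first two derivatives of $f$ on $U$ by
integrable functions of $x$, so we may differentiate twice under the
expectation. Since $\nabla F_0(0)=0$, both $b(X)$ and $A(X)$ have mean zero.
Moreover,
\begin{equation}\label{eq:Ab}
  \E\norm{b(X)}^2=\sigma^2,\qquad
  \E\norm{b(X)}^4\le G^4/\lambda^4,\qquad
  \E\norm{A(X)}^4\le H^4 .
\end{equation}

Let $z$, $P$ and $L_n$ be the means of $b(x)$, $A(x)$ and $L(x)$ over the
samples of the first machine. Thus $z=-\Sigma^{-1}\nabla F_1(0)$ is the
linearized estimator, and $P=\nabla^2F_1(0)-\Sigma$. We measure the three
fluctuations by
\[
  V:=\max\Big\{\frac{2\norm z}{\delta},\ \frac{4\norm P}{\lambda},\
  \frac{|L_n-\E L(X)|}{L}\Big\}.
\]
(If $L=0$, then $L_n=0$ outside a null set, which we discard, and we omit the
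last entry.) The event $V<1$ plays the role of the three good events of
\citet{ZDW13}. Finally, set
\begin{equation}\label{eq:WT}
  W:=\frac2\lambda\big(\norm{Pz}+L\norm z^2\big),\qquad
  T:=V\,\mathbf 1(V\ge1),\qquad
  \tau:=\E[T^2].
\end{equation}
We use two lemmas, one deterministic and one probabilistic.

\begin{lemma}\label{lem:linear}
Every minimizer $\theta_1$ of $F_1$ over $\Theta$ satisfies
$\norm{\theta_1-z}\le W+2RT$.
\end{lemma}

\begin{lemma}\label{lem:moment}
Let $A\in\R^{p\times q}$ and $b\in\R^q$ be random, possibly dependent, with zero
means and finite fourth moments. If $(\bar A,\bar b)$ is the mean of $n$
independent copies of $(A,b)$, then
\begin{align}
  \E\norm{\bar A\bar b}^2
  &\le\frac{3\,\E\norm A^2\,\E\norm b^2}{n^2}
     +\frac{\E[\norm A^2\norm b^2]}{n^3},\label{eq:mixed}\\
  \E\norm{\bar b}^4
  &\le\frac{3\,(\E\norm b^2)^2}{n^2}+\frac{\E\norm b^4}{n^3}
   \le\frac{4\,\E\norm b^4}{n^2}.\label{eq:fourth}
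\end{align}
\end{lemma}

Let $\bar z$, $\bar W$ and $\bar T$ be the averages of $z$, $W$ and $T$ over the
$m$ machines. Applying Lemma~\ref{lem:linear} on each machine gives
$\norm{\bar\theta}\le\norm{\bar z}+\bar W+2R\bar T$. The vector $\bar z$ is the
mean of $mn$ independent copies of $b(X)$, so $\E\norm{\bar z}^2=\sigma^2/(mn)$.
Jensen's inequality gives $\E[\bar W^2]\le\E[W^2]$. Independence of the machines
and the inequality $T\le T^2$ give
$\E[\bar T^2]\le\E[T^2]/m+(\E T)^2\le\tau/m+\tau^2$. Since
$(r+s+t)^2\le2r^2+4s^2+4t^2$, we conclude that
\begin{equation}\label{eq:split}
  \E\norm{\bar\theta}^2\le\frac{2\sigma^2}{mn}+4\,\E[W^2]
  +16R^2\Big(\frac\tau m+\tau^2\Big).
\end{equation}

\paragraph{Control of $\E[W^2]$:}
By Lemma~\ref{lem:moment}, the bounds~\eqref{eq:Ab} and the Cauchy--Schwarz
inequality,
\[
  \E[W^2]\le\frac8{\lambda^2}\big(\E\norm{Pz}^2+L^2\,\E\norm z^4\big)
  \le\frac8{\lambda^2}\Big(\frac{3H^2\sigma^2}{n^2}+\frac{H^2G^2}{\lambda^2n^3}
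  +\frac{3L^2\sigma^4}{n^2}+\frac{L^2G^4}{\lambda^4n^3}\Big).
\]
Substituting this in~\eqref{eq:split} yields~\eqref{eq:main}.

\paragraph{Control of $\tau$:}
Since $T^2\le V^4$ and $\norm P\le\norm P_F$,
\[
  \tau\le\frac{16\,\E\norm z^4}{\delta^4}+\frac{256\,\E\norm P_F^4}{\lambda^4}
  +\frac{\E|L_n-\E L(X)|^4}{L^4}.
\]
Apply~\eqref{eq:fourth} to each term, regarding $P$ as a vector in $\R^{d^2}$
and using $\norm{A(x)}_F^2\le d\norm{A(x)}^2$. This yields~\eqref{eq:tau}.\qed

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

If $V\ge1$, then $\norm{\theta_1-z}\le R+\delta V/2\le2RT$, because
$\delta\le\rho\le R$. Suppose then that $V<1$, so that $\norm z<\delta/2$,
$\norm P<\lambda/4$ and $L_n\le2L$. The Hessian of $F_1$ is $2L$-Lipschitz on
$U$, and $L\delta\le\lambda/8$. Hence $W\le\delta/4+\delta/16<\delta/2$, and
\begin{equation}\label{eq:curv}
  \nabla^2F_1(\theta)\succeq(\lambda-\norm P-2L\delta)I\succeq\frac\lambda2I
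  \quad\text{whenever }\norm\theta\le\delta .
\end{equation}
Because $\nabla F_1(0)+\Sigma z=0$, the gradient at $z$ is
\[
  \nabla F_1(z)=Pz+\int_0^1\big(\nabla^2F_1(sz)-\nabla^2F_1(0)\big)z\,ds,
\]
and so $\norm{\nabla F_1(z)}\le\norm{Pz}+L\norm z^2=\lambda W/2$.

Assume for contradiction that $r:=\norm{\theta_1-z}>W$, and choose $t$ with
$W<t<\min\{r,\delta/2\}$. Let $u:=(\theta_1-z)/r$. The function
$\varphi(s):=F_1(z+su)$ is convex on $[0,r]$ and is smallest at $s=r$, so
$\varphi'(t)\le0$. But $\norm{z+su}<\delta$ for $0\le s\le t$,
so~\eqref{eq:curv} gives
\[
  \varphi'(t)\ge\varphi'(0)+\frac{\lambda t}2
  \ge-\frac{\lambda W}2+\frac{\lambda t}2>0,
\]
a contradiction.\qed

\section{Moment bounds}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Writing $(A_j,b_j)$ for the $n$ copies, we have
\[
  n^4\,\E\norm{\bar A\bar b}^2
  =\sum_{i,j,i',j'=1}^n\E\langle A_ib_j,\,A_{i'}b_{j'}\rangle .
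\]
The inner product is linear in each of its four factors, so its mean vanishes
if some index occurs exactly once. There remain $n$ terms in which all indices
agree, each at most $\E[\norm A^2\norm b^2]$, and $3n(n-1)$ terms in which the
indices form two distinct pairs. Each of the latter is at most either
$\E\norm A^2\,\E\norm b^2$ or $(\E[\norm A\norm b])^2$, and the second quantity
is at most the first by Cauchy--Schwarz. This proves~\eqref{eq:mixed}. Taking
$A=b^\top$ gives~\eqref{eq:fourth}.\qed

\subsection{Proof of Proposition~\ref{prop:log}}\label{app:log}

Here we quote two published facts about symmetric $q\times q$ matrices $B_j$
and independent uniform signs $\varepsilon_j$. First, if the $B_j$ are fixed
and $\norm{\sum_jB_j^2}\le v$, then
$\mathbb P(\norm{\sum_j\varepsilon_jB_j}\ge t)\le2q\,e^{-t^2/(2v)}$ for $t>0$
\citep[Theorem~4.1]{Tro12}. Second, if the $B_j$ are independent, centered and
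independent of the signs, then
$\E\norm{\sum_jB_j}^k\le2^k\,\E\norm{\sum_j\varepsilon_jB_j}^k$
\citep[Lemma~6.3]{LT91}.

Let $B_1,\dots,B_n$ be i.i.d.\ and centered. Apply the second fact, and then
integrate the first conditionally on the $B_j$, with $v=\sum_j\norm{B_j}^2$.
Together with Jensen's inequality, this gives
\[
  \E\Big\lVert\frac1n\sum_jB_j\Big\rVert^k
  \le\frac{C_k'\log^{k/2}(2q)}{n^k}\,\E\Big(\sum_j\norm{B_j}^2\Big)^{k/2}
  \le C_k'\Big(\frac{\log(2q)}n\Big)^{k/2}\E\norm{B_1}^k ,
\]
where $C_k'$ depends only on $k$. Use this bound for the matrix $A(X)$, for the
scalar $L(X)-\E L(X)$, and for the matrix
$\left(\begin{smallmatrix}0&b(X)^\top\\ b(X)&0\end{smallmatrix}\right)$, whose
norm is $\norm{b(X)}$. In each case $q\le d+1$, and we obtain the $k$th moment
of one entry of $V$. The claim follows because $\tau\le\E[V^k]$.\qed

\end{document}
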